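# A MULTIRATE RELAXED CQ ALGORITHM: SEPARATE ORACLE COMPLEXITIES AND THE PRICE OF SELF-ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a consistent system of $m$ convex inequalities in a real Hilbert space. Each has its own tolerance and its own Hölder smoothness, nonsmooth Lipschitz functions included. Let $N_i$ be the optimal order of the number of oracle calls needed for the $i$-th inequality alone. When the constants are known, we solve the whole system to these tolerances with $O(N_i+1)$ calls to the $i$-th oracle, simultaneously for all $i$. When no constant is known, a self-adaptive inertial method needs $O(N_i+(p+1)\log^3(p+2))$ calls, where $p\le m$ is an explicit index counting the hard constraints. For deterministic methods in infinite dimensions, the term $N_i$ is necessary, and so is the term $p$ when the smoothness is unknown. Both algorithms project only onto intersections of $2m$ half-spaces. For the Split Feasibility Problem, with distances measured in the product space, we obtain a parameter-free method with separate bounds for the two constraint functions and the operator.

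## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Let $c$ and $q$ be continuous convex functions on $H_1$ and $H_2$. The Split Feasibility Problem (SFP) of Censor and Elfving [3], in level-set form, asks for a point of
$$\Omega=\{x\in H_1:\ c(x)\le0,\ q(Ax)\le0\}.\tag{1}$$

Yang [20] replaced the projections in Byrne's CQ algorithm [1] by projections onto half-spaces. López et al. [16] removed the need to know $\|A\|$, and Dang et al. [6] added inertia. Gibali, Mai and Vinh [8] combined these three features. They proved weak convergence, and strong convergence of a Mann-type variant, but gave no bound on the cost.

These methods evaluate $c$, $q$ and $A$ in every iteration. In the compressed sensing experiment of [8], for example, every cheap subgradient of the $\ell_1$-norm is accompanied by products with a dense matrix.

To study this, consider a general system
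$$\text{find } u\in S:=\{u\in H:\ g_i(u)\le0,\ i=1,\dots,m\},\tag{2}$$
where each convex function $g_i$ has its own oracle and tolerance $\varepsilon_i>0$. Suppose that a solution lies within distance $R$ of the starting point, and that on this ball
$$g_i(v)\le g_i(u)+\langle g_i'(u),v-u\rangle+L_i\|v-u\|^{1+\nu_i},\qquad \nu_i\in[0,1].\tag{3}$$
Put
$$N_i=\Big(\frac{L_iR^{1+\nu_i}}{\varepsilon_i}\Big)^{\frac{2}{1+3\nu_i}},\qquad \kappa_i=R\Big(\frac{L_i}{\varepsilon_i}\Big)^{\frac1{1+\nu_i}}.\tag{4}$$
The number $N_i$ is the classical optimal complexity of $g_i$ alone [9, 18].

**Question 1.** *Can (2) be solved with only $O(N_i+1)$ calls to each $g_i$, however hard and numerous the other constraints are? Can this be done self-adaptively?*

We answer the first part affirmatively. The answer to the second depends on the *index*
$$p=\max\{j\in\{0,\dots,m\}:\ \text{at least } j \text{ of the numbers } \kappa_i \text{ are} \ge j^{3/2}\}.\tag{5}$$

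| The algorithm knows | Worst-case calls to $g_i$ | Theorems |
|---|---|---|
| all the constants | $\Theta(N_i+1)$ | 3.1, 4.1 |
| all the constants, but not which function has which | $\Theta(N_i+p+1)$ | 3.6, 4.1, 4.2 |
| none of $R,L_i,\nu_i,p$ | $O(N_i+(p+1)\log^3(p+2))$ | 3.5 |

The upper bounds hold for all $i$ at once, with absolute constants. The lower bounds are for deterministic methods in infinite dimensions. The SFP is a case with $m=3$, so self-adaptivity costs only a constant factor there.

The closest earlier result for (2) is the accelerated Polyak minorant method of Deng, Lan and Lin [7]. It needs no smoothness constants, but it calls all oracles in each iteration, so each is charged at the rate of the hardest. The same holds for the method of Zhang and Lan [21]. Since $p\le(\max_jN_j)^{2/3}$, our bounds are never worse than $O(1+\max_jN_j)$. Parameter-free methods for a single function are given in [11, 13, 18].

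Separate oracle counts are known for sums of functions. See Lan's gradient sliding [14, 15], the related schemes [10, 12], and the parameter-free method for two terms in [19]. We know of no earlier result that gives every inequality of a general system its own optimal count, or that determines the price of adaptivity.

Several of our tools are borrowed. The anchored half-space is Haugazeau's (see [5]), and its combination with Nesterov's averaging comes from accelerated level methods [4, 13]. Theorem 4.1 adapts [9], and the operator lower bound in Section 5 adapts [17]. Theorem 4.2 uses a chain whose links are hidden among the oracles. Carmon et al. [2] used such a chain, with the same exponent $3/2$, to bound the total cost of minimizing a maximum of functions.

Section 2 contains the preliminaries. The algorithms are analyzed in Section 3, and the lower bounds are proved in Section 4. Section 5 treats the SFP and the minimization of sums.

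## 2. Preliminaries

Let $H$ be a real Hilbert space and let $g_1,\dots,g_m:H\to\mathbb R$ be convex and continuous. A *call* to $g_i$ at $u$ returns $g_i(u)$ and a subgradient $g_i'(u)$. A point $x$ is an *approximate solution* if $g_i(x)\le\varepsilon_i$ for all $i$. We fix a starting point $u^0$ and write $\varphi(u)=\|u-u^0\|^2$. All constants in $O(\cdot)$ are absolute.

**Assumption A.** *The closed ball $B$ with centre $u^0$ and radius $R>0$ meets $S$, and (3) holds for all $u,v\in B$.*

Inequality (3) holds with $\nu_i=1$ if $g_i$ has a Lipschitz gradient. It holds with $\nu_i=0$ if $\partial g_i$ is bounded on bounded sets, as assumed in [8].

**Lemma 2.1.** *Let $W(z)=\{u:\langle u-z,u^0-z\rangle\le0\}$.*

1. *If $u\in W(z)$, then $\|u-z\|^2\le\varphi(u)-\varphi(z)$.*
2. *If $K$ is closed and convex and $z=P_Ku^0$, then $K\subseteq W(z)$.*

*Proof.* For the first claim, expand $\|(u-z)+(z-u^0)\|^2$. The second is the characterization of the metric projection. ∎

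In the next lemma a linearization is planned for a time interval $[s,T]$. The estimate remains valid if we abandon it at an earlier time $t$.

**Lemma 2.2.** *Let $g$ be convex and satisfy (3) on $B$ with constants $L,\nu$. Let $0\le s\le t\le T\le1$ and $0<T-s\le1/n$. For $x,z\in B$ put*
$$\alpha=1-s^2/T^2,\qquad w=x+\alpha(z-x).$$
*Suppose that $\bar z\in B$ satisfies $g(w)+\langle g'(w),\bar z-w\rangle\le0$, and that $t^2x'=s^2x+(t^2-s^2)\bar z$. Then*
$$t^2g(x')-s^2g(x)\le4L(t-s)\,n^{-\nu}\|\bar z-z\|^{1+\nu}.\tag{6}$$

*Proof.* We may assume $t>s$. Put $r=\|\bar z-z\|$ and $v=x+\alpha(\bar z-x)$, so that $\|v-w\|=\alpha r$. The linearization of $g$ at $w$ is at most $g(x)$ at $x$ and at most $0$ at $\bar z$. Hence (3) gives
$$g(v)\le(1-\alpha)g(x)+L(\alpha r)^{1+\nu}.$$
Let $\alpha'=1-s^2/t^2\in(0,\alpha]$. Then $x'=(1-\alpha'/\alpha)x+(\alpha'/\alpha)v$, and by convexity
$$g(x')\le(1-\alpha')g(x)+\alpha'\alpha^\nu Lr^{1+\nu}.$$
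Multiply by $t^2$, and use $t^2\alpha'\le2T(t-s)$, $\alpha\le2/(nT)$ and $T\le1$. ∎

## 3. The multirate relaxed algorithms

Assumption A is in force in this section, except in Remark 2.

### 3.1. Known constants

Both algorithms keep a clock $t\in[0,1]$, a point $z$, and an average $x$ of earlier points $z$. Initially $t=0$ and $x=z=u^0$. Constraint $i$ has a *rate* $n_i$, which is a positive integer. There are three operations.

**Opening constraint $i$.** Record $(t_i,x_i,z_i)=(t,x,z)$. Let $T_i$ be the least multiple of $1/n_i$ that exceeds $t$. Call $g_i$ at
$$w_i=x+(1-t^2/T_i^2)(z-x),\tag{7}$$
and set $C_i=\{u:g_i(w_i)+\langle g_i'(w_i),u-w_i\rangle\le0\}$.

**Projection.** Replace $z$ by the projection of $u^0$ onto $\bigcap_{i=1}^m\big(C_i\cap W(z_i)\big)$.

**Advance.** With $T=\min_iT_i$, set
$$x\leftarrow\frac{t^2x+(T^2-t^2)z}{T^2},\qquad t\leftarrow T.\tag{8}$$

**Remark 1.** Just after an advance, $z-x$ is a nonnegative multiple of the last displacement of $x$. Thus (7) is an inertial extrapolation, with a separate parameter for each constraint. The projection reduces to a quadratic program in $2m$ variables, and only $O(m)$ vectors are stored.

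By convexity, Lemma 2.1 and induction, $S\subseteq C_i\cap W(z_i)$ at all times. Hence the projection exists and $\|z-u^0\|\le\operatorname{dist}(u^0,S)$. The same bound holds for $x$ and $w_i$. Every $z$ computed since the last opening of $i$ satisfies
$$z\in C_i,\qquad\|z-z_i\|^2\le\varphi(z)-\varphi(z_i).\tag{9}$$
Each projection will follow at least one opening. Therefore $\varphi(z)$ never decreases.

**Algorithm 1.** (Fixed rates)

**Initialization:** Choose the rates $n_i$. Open all constraints and project.

**Iterative Step:** Advance. If $t=1$, output $x$. Otherwise open all constraints with $T_i=t$, project, and repeat.

**Theorem 3.1.** *Algorithm 1 calls $g_i$ exactly $n_i$ times. If $n_i\ge16N_i$ for all $i$, its output is an approximate solution.*

*Proof.* Fix $i$ and drop the subscript from $n_i,L_i,\nu_i$. Constraint $i$ is opened at the times $j/n$, $0\le j<n$. Let $\bar z$ be the weighted average of the points $z$ used in (8) on the interval starting at $j/n$. Let $r_j$ be its distance from the corresponding $z_i$.

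By (9), $\bar z\in C_i$ and $\sum_jr_j^2\le R^2$. Summing (6) and applying Hölder's inequality, we get
$$g_i(x)\le4Ln^{-1-\nu}\sum_jr_j^{1+\nu}\le4LR^{1+\nu}n^{-(1+3\nu)/2}.$$
This is at most $\varepsilon_i$ when $n\ge16N_i$. ∎

### 3.2. The self-adaptive algorithm

One could rerun Algorithm 1 and double the rates of the violated constraints. Every rerun, however, would cost further calls to all the other constraints. We correct the rates during a single run instead.

Constraint $i$ now has a *level* $\ell_i$ and the rate $n_i=2^{\ell_i}$. All levels are at least a *base level* $b$. Put
$$\beta_i(t,\ell)=\frac{\varepsilon_i}2\Big(t+\frac{\ell}{\ell+1}\Big),\qquad f_\ell=\Big\lceil\frac{2^\ell}{(\ell+1)^2}\Big\rceil .$$
Constraint $i$ is called *stale* if $\ell_i>b$ and $\varphi(z)-\varphi(z_i)>\varphi(z)/n_i$.

**Algorithm 2.** (Self-adaptive rates)

**Initialization:** Set $b=0$ and all $\ell_i=0$. Open all constraints and project.

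**Iterative Step** (one *round*)**:** Let $\ell_i^-$ denote the levels at the start of the round.

1. If some constraint is stale, let $k$ be the lowest level of a stale constraint. Otherwise advance, and let $k$ be the lowest level of a constraint with $T_i=t$.
2. *Test* the constraints with $\ell_i^-\ge k$, in order of nonincreasing $\ell_i^-$.
   - If $t^2g_i(x)>\beta_i(t,\ell_i)$, *promote* $i$ by adding one to $\ell_i$.
   - If this inequality still holds with the new level, then $i$ *rejects at level* $\ell_i^-$. Skip the remaining tests and go to Step 3.
   - If all tests end without a rejection, output $x$ when $t=1$, and go to Step 4 when $t<1$.
3. Let $i$ be the rejecting constraint and $l=\ell_i^-$.
   - If this is the $f_l$-th rejection at level $l$, make a *reset*: set $b=l+1$, raise all levels below $b$ to $b$, and choose $j$ with $\ell_j^-$ minimal. Otherwise let $j=i$.
   - *Roll back* by setting $(t,x)\leftarrow(t_j,x_j)$, and set $k\leftarrow\ell_j^-$.
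4. Open all constraints with $\ell_i^-\ge k$, project, and start the next round.

A small violation thus raises a rate without discarding any progress. A large violation rolls back the clock and the average, but never the point $z$.

### 3.3. Convergence analysis

The final value of $k$ in a round is its *threshold*. A constraint changes level only in a round that opens it or ends the algorithm. Hence:

**(F)** *If a round has threshold $k$, then any constraint with level at least $k$ at the start of a later round was last opened in that round or after it.*

**Lemma 3.2.** *At the start of every round and for every $i$,*
$$t_i\le t<T_i,\qquad t_i^2g_i(x_i)\le\beta_i(t_i,\ell_i).\tag{10}$$
*Both then and after Step 1,*
$$t^2x=t_i^2x_i+(t^2-t_i^2)\bar z_i.\tag{11}$$
*Here, if $t>t_i$, the point $\bar z_i$ is a convex combination of points $z$ used in advances since $i$ was last opened.*

*Proof.* We first show that the openings are nested: *if $\ell_i\ge\ell_j$, then $i$ was opened in the round in which $j$ was last opened.* The initialization counts as a round here. Suppose that $i$ was not opened then. After that round $\ell_i<\ell_j$. The next round to open $i$ would also have opened $j$, so there has been none. Both levels are therefore unchanged, a contradiction.

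We now use induction on the rounds. An advance preserves (11), and an opening makes it trivial.

Consider a round without rejection. Each opened constraint has just satisfied its test, possibly after a promotion. This gives (10) for it. The other constraints keep their records, and $t<T_i$ holds for them by the choice of $k$.

Consider next a rollback to $(t_j,x_j)$. If $\ell_i^-\ge\ell_j^-$, then by nestedness $i$ was opened earlier at this same pair. It satisfied (10) at that time. Levels never decrease and $\beta_i$ increases with the level, so (10) holds again.

If $\ell_i^-<\ell_j^-$, nestedness shows that the last opening of $j$ was no earlier than that of $i$. Thus $(t_j,x_j)$ was the state at the start of an earlier round in which $i$ had its present record. Both (10) and (11) held for that state. ∎

**Lemma 3.3.** *Suppose that $i$ is promoted from level $\ell$. Let $\varrho=\|z-u^0\|$ at that moment. Then*
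$$2^\ell<64N_i\,\varrho/R\quad\text{if }\ell>b,\qquad\qquad 1<64N_i\,\varrho/R\quad\text{if }\ell=b.\tag{12}$$
*If $i$ also rejects, then*
$$\varphi(z)-\varphi(z_i)>\Big(\frac{R\,2^\ell}{16(\ell+1)^2\kappa_i}\Big)^2.\tag{13}$$

*Proof.* Put $n=2^\ell$ and drop the subscript from $L_i,\nu_i,\varepsilon_i$. Let
$$e=t^2g_i(x)-t_i^2g_i(x_i).$$
By (10), a promotion implies $e>\varepsilon(t-t_i)/2$. In particular $t>t_i$, since otherwise (11) gives $e=0$. With $r=\|\bar z_i-z_i\|$, relations (6), (9) and (11) give
$$e\le4L(t-t_i)n^{-\nu}r^{1+\nu},\qquad r^2\le\varphi(z)-\varphi(z_i).\tag{14}$$
Therefore $8Ln^{-\nu}r^{1+\nu}>\varepsilon$.

Let $\ell>b$. A reset opens all constraints, so $b$ has not changed since $i$ was opened. No advance is made while $i$ is stale. Hence $r^2\le\varrho^2/n$, and
$$n<\Big(\frac{8L\varrho^{1+\nu}}{\varepsilon}\Big)^{\frac2{1+3\nu}}\le64N_i\Big(\frac\varrho R\Big)^{\frac{2+2\nu}{1+3\nu}}\le64N_i\frac\varrho R.$$
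If $\ell=b$, we use $r\le\varrho$ and $n\ge1$. This gives the same chain of inequalities with $1$ on the left.

A rejection implies
$$e>\beta_i(t,\ell+1)-\beta_i(t_i,\ell)\ge\frac{\varepsilon}{4(\ell+1)^2}.$$
Since $t-t_i\le1/n$, inequality (14) yields
$$\Big(\frac{\kappa_ir}{Rn}\Big)^{1+\nu}>\frac1{16(\ell+1)^2}.$$
The right side is less than one, so the inequality remains true without the exponent. Together with (14), this proves (13). ∎

**Lemma 3.4.** *The base level has a largest value $b^*$, and*
$$2^{b^*}=O\big((p+1)\log^2(p+2)\big).$$

*Proof.* Fix a level $\ell$ and put $a=2^\ell/(\ell+1)^2$. By (5), at most $p$ constraints have $\kappa_i\ge(p+1)^{3/2}$. Each of them rejects at most once at level $\ell$.

By (F), the intervals $(\varphi(z_i),\varphi(z))$ belonging to different rejections at level $\ell$ are disjoint. They lie in $[0,R^2]$. By (13), the other constraints together reject at most $256(p+1)^3/a^2$ times at this level.

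A reset caused by level $\ell$ therefore requires
$$a\le f_\ell\le p+256(p+1)^3/a^2 .$$
This forces $a<7(p+1)$, that is, $2^\ell<7(p+1)(\ell+1)^2$. The claim follows. ∎

We can now prove the main result.

**Theorem 3.5.** *Under Assumption A, Algorithm 2 stops with an approximate solution $x$ such that $\|x-u^0\|\le\operatorname{dist}(u^0,S)$. For every $i$, the number of calls to $g_i$ is*
$$O\big(N_i+(p+1)\log^3(p+2)\big).\tag{15}$$

*Proof.* Fix $i$. By (12) and Lemma 3.4, its level has a largest value $\ell^*$, and
$$n:=2^{\ell^*}\le\max\{2^{b^*+1},128N_i\}.\tag{16}$$
Because of the order of the tests, a tested constraint is opened in the same round unless the algorithm stops. So it suffices to count the openings of $i$.

Call a round *major* if its threshold is at most $\ell^*$. After the initialization, $i$ is opened only in major rounds. We distinguish three cases.

**Case 1: major rounds with a rejection.** There are at most $f_l\le2^l$ rejections at level $l$, because the $f_l$-th removes that level. So there are at most $2n$ rejections at levels $l\le\ell^*$. Every reset increases $b$, and $b\le\ell^*$. Hence this case has at most $3n$ rounds.

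**Case 2: major rounds with an advance and no rejection.** Let $t^\circ$ be the clock value at the end of the latest major round, initially $0$. A rollback in a non-major round goes to some $t_j$ with $\ell_j^->\ell^*$. By (F), this $t_j$ was recorded in the latest major round or after it. By induction, $t\ge t^\circ$ at the start of every round.

We follow the integer $\lfloor nt^\circ\rfloor\in[0,n]$. A round of the present case ends at a multiple of $1/n$ that exceeds $t^\circ$. It therefore increases this integer by at least one. Only a rollback in a major round can decrease it.

If such a rollback goes to $t_j$, then $t^\circ<T_j$ by (10). So the decrease is at most $n2^{-\ell_j^-}$. The rollbacks without a reset contribute at most
$$n\sum_{l\ge0}f_l2^{-l}<4n.$$
In a reset, $\ell_j^-$ is at least the old base level, and these base levels are distinct. So the resets contribute at most $2n$. Hence this case has at most $7n$ rounds.

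**Case 3: rounds that open $i$, with a stale constraint and no rejection.** Let $M_k$ be the number of these rounds with threshold $k$. In each of them $b<k\le\ell_i^-$. Thus $i$ passed earlier from level $k-1$ to level $k$, and it did so by a promotion rather than a reset. Let $\varrho_k$ be the value of $\|z-u^0\|$ at that promotion. It is positive by (12).

Each round counted by $M_k$ has a constraint $j$ of level $k$ with
$$\varphi(z_j)<(1-2^{-k})\varphi(z).$$
By (F), the intervals $(\varphi(z_j),\varphi(z))$ of these rounds are disjoint and lie in $[\varrho_k^2,R^2]$. Hence
$$M_k\le2^{k+1}\log(R/\varrho_k).$$

We now apply (12). If the promotion was from the base level, then $k\le b^*+1$ and $R/\varrho_k<64N_i$. If there are such $k$, they contribute at most
$$8\cdot2^{b^*}\log(64N_i)\le8\,b^*2^{b^*}+512N_i.$$
For the other $k$ we have $1\le R/\varrho_k<64N_i/2^{k-1}$. Since $\log y\le\sqrt y$, they contribute at most
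$$\sum_{k:\ 2^{k-1}<64N_i}4\,\big(64N_i\,2^{k-1}\big)^{1/2}=O(N_i).$$

Altogether $i$ is opened $O(n+N_i+b^*2^{b^*})$ times. By (16) and Lemma 3.4, this gives (15).

Every round that does not stop opens some constraint, so the algorithm terminates. In its last round $t=1$, so $T_i=1$ for all $i$ and all constraints are tested. Therefore $g_i(x)\le\beta_i(1,\ell_i)<\varepsilon_i$. The bound on $\|x-u^0\|$ was noted before (9). ∎

The logarithms disappear if $R$ and $p$ are given.

**Theorem 3.6.** *Suppose that $R$ and $P=p+1$ are known. Modify Algorithm 2 as follows: use the rates $n_i=P2^{\ell_i}$, make no resets, and call $i$ stale whenever $\varphi(z)-\varphi(z_i)>R^2/n_i$. Then it outputs an approximate solution after $O(N_i+p+1)$ calls to each $g_i$.*

*Proof.* Lemma 3.2 is unchanged. In the proof of Lemma 3.3 we now have $r^2\le R^2/n_i$ at every level. So a promotion requires $n_i<64N_i$, and the largest rate $n=P2^{\ell^*}$ of constraint $i$ is at most $\max\{P,128N_i\}$.

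Inequality (13) holds with $P2^\ell$ in place of $2^\ell$. As in Lemma 3.4, the number of rejections at level $\ell$ is at most
$$p+256P(\ell+1)^44^{-\ell}=O(P).$$

We repeat the count of Theorem 3.5. Case 1 has $O(P(\ell^*+1))=O(n)$ rounds. A rollback at level $\ell$ decreases $\lfloor nt^\circ\rfloor$ by at most $n/(P2^\ell)$, so Case 2 has $O(n)$ rounds. In Case 3 the disjoint intervals are longer than $R^2/(P2^k)$. Thus $M_k\le P2^k$ and $\sum_{k\le\ell^*}M_k\le2n$. ∎

**Corollary 3.7.** *Let $x^j$ be outputs of Algorithm 2 for tolerances that all tend to zero. Then $x^j$ converges strongly to $P_Su^0$.*

*Proof.* Each $g_i$ is weakly lower semicontinuous, so every weak cluster point lies in $S$. Since $\|x^j-u^0\|\le\|P_Su^0-u^0\|$, it equals $P_Su^0$. Weak convergence and the same norm bound give strong convergence. ∎

**Remark 2.** The counting argument uses consistency only through $z\in B$. Suppose that (3) holds on $B$, but that $B$ may miss $S$. Stop Algorithm 2 as soon as the intersection of the half-spaces is empty or $z\notin B$. Then (15) still holds, and such a stop proves that $S\cap B=\emptyset$.

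## 4. Lower bounds

In this section $H$ is infinite-dimensional, $u^0=0$, and algorithms are deterministic. Their query points are arbitrary. After rescaling the functions, all tolerances equal $\varepsilon$. We fix $R$ and the pairs $(L_i,\nu_i)$.

**Theorem 4.1.** *An algorithm that finds an approximate solution of every system satisfying Assumption A makes at least $N_i/256-1$ calls to $g_i$ in the worst case. This holds even if all the other functions are known to be zero.*

*Proof.* Drop the subscript $i$. Suppose that at most $n-1$ calls are ever made. We may assume that there are exactly $n-1$, at $v_1,\dots,v_{n-1}$, and we call the output $v_n$. Put $\delta=R/(4n^{3/2})$. When $v_j$ is announced, choose a unit vector $e_j$ orthogonal to $v_1,\dots,v_j$ and to $e_1,\dots,e_{j-1}$. Define
$$F(u)=\max_{j\le n}\{\langle u,e_j\rangle-j\delta\},\qquad\tilde F(u)=\min_v\Big\{F(v)+\frac{\|v-u\|^2}{\delta}\Big\}.$$

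Since $F$ is 1-Lipschitz, the minimizer in the definition of $\tilde F(u)$ lies within $\delta/2$ of $u$. Moreover, $F-\delta/4\le\tilde F\le F$. The gradient of $\tilde F$ has norm at most $1$ and Lipschitz constant $2/\delta$.

Within distance $\delta/2$ of $v_j$, the terms of $F$ with index greater than $j$ are dominated by the $j$-th term. So the value and gradient of $\tilde F$ at $v_j$ depend only on $e_1,\dots,e_j$, and the calls can be answered consistently.

Let $g=\frac12L\delta^\nu(\tilde F+R/\sqrt n)$. It satisfies (3), because
$$\min\{2s,s^2/\delta\}\le2\delta^{-\nu}s^{1+\nu}\qquad(s\ge0).$$
It is nonpositive at the point $-Rn^{-1/2}\sum_je_j$, which has norm $R$. Finally, $\tilde F(v_n)\ge-n\delta-\delta/4$, so
$$\varepsilon\ge g(v_n)\ge\frac{L\delta^\nu R}{4\sqrt n}\ge\frac{LR^{1+\nu}}{16\,n^{(1+3\nu)/2}}.$$
Hence $n\ge N/256$. ∎

By Theorem 3.1, one call suffices for a function known to be affine. The next theorem shows what happens without that knowledge.

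**Theorem 4.2.** *Let $M=\lfloor p/2\rfloor$. Suppose that an algorithm finds an approximate solution of every system that satisfies Assumption A with the given pairs $(L_i,\nu_i)$ in some order. Then there is such a system in which $m-M$ functions vanish identically, and each of them is called at least $M$ times.*

*Proof.* Assume $M\ge1$. Choose any $M$ pairs with $\kappa_j\ge p^{3/2}$ and number them $1,\dots,M$. Put $a=R/\sqrt M$. For orthonormal vectors $e_1,\dots,e_M$, to be chosen below, let
$$\psi_1(u)=L_1\Big(\frac{a-\langle u,e_1\rangle}{\sqrt2}\Big)_+^{1+\nu_1},\qquad\psi_j(u)=L_j\Big(\frac{\langle u,e_{j-1}-e_j\rangle}{\sqrt2}\Big)_+^{1+\nu_j}\quad(j\ge2).$$
We use the zero subgradient wherever $\psi_j=0$. Each $\psi_j$ satisfies (3). All of them vanish at $a\sum_je_j$, a point of norm $R$.

We answer the calls in stages $j=1,\dots,M$. An oracle is *free* until a function is assigned to it, and a free oracle returns the value $0$ and the subgradient $0$. Stage $j$ ends at the first call by which every free oracle has been called during that stage.

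At this call, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all query points so far, including the present one. Assign $\psi_j$ to the oracle being called, and answer accordingly.

This is consistent with the earlier answers. All previous calls to that oracle occurred before stage $j$. Their points are orthogonal to $e_{j-1}$ and $e_j$, so $\psi_j$ vanishes there. For $j=1$ there were no previous calls.

The algorithm cannot remain in stage $j$ forever. It would then fail to stop on the admissible system consisting of $\psi_1,\dots,\psi_{j-1}$ and zeros.

Suppose that it stops during stage $j$ with output $u$. Choose $e_j$ as above and also orthogonal to $u$. Assign $\psi_j$ to a free oracle not called in this stage, and zero to the other free oracles. This system is admissible and agrees with all the answers. So $\psi_l(u)\le\varepsilon$ for all $l\le j$, and
$$a=(a-\langle u,e_1\rangle)+\sum_{l=2}^j\langle u,e_{l-1}-e_l\rangle\le\sum_{l=1}^j\frac{\sqrt2R}{\kappa_l}\le\frac{\sqrt2RM}{(2M)^{3/2}}=\frac a2.$$
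This is a contradiction.

All $M$ stages are therefore completed. Assign zero to the remaining oracles. Each of them was called in every stage. ∎

Any prescribed pair $(L_i,\nu_i)$ can be left out of the $M$ chosen pairs and given to a zero function. So Theorems 4.1 and 4.2 together show that the bound of Theorem 3.6 is optimal for every list of constants and every $i$, up to absolute constants.

## 5. Applications

### 5.1. The split feasibility problem

Let $\Omega\ne\emptyset$, and choose a starting point $(x^0,y^0)\in H_1\times H_2$. Let $D>0$ be at least its distance to $\{(x,Ax):x\in\Omega\}$. Suppose that $c$ and $q$ satisfy (3), with constants $(L_c,\nu_c)$ and $(L_q,\nu_q)$, on the balls of radius $D$ about $x^0$ and $y^0$. We seek $(x,y)$ with
$$c(x)\le\varepsilon_c,\qquad q(y)\le\varepsilon_q,\qquad\|Ax-y\|\le\eta.\tag{17}$$
An *operator call* consists of one application of $A$ and one of $A^*$.

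**Theorem 5.1.** *Apply Algorithm 2 in $H_1\times H_2$ to the functions $c(x)$, $q(y)$ and $\frac12\|Ax-y\|^2$, with tolerances $\varepsilon_c$, $\varepsilon_q$ and $\eta^2/2$. Without knowing $\|A\|$, $D$ or any smoothness constant, it achieves (17) with*
$$O\Big(1+\Big(\frac{L_cD^{1+\nu_c}}{\varepsilon_c}\Big)^{\frac2{1+3\nu_c}}\Big),\qquad O\Big(1+\Big(\frac{L_qD^{1+\nu_q}}{\varepsilon_q}\Big)^{\frac2{1+3\nu_q}}\Big),\qquad O\Big(1+\frac{(1+\|A\|)D}{\eta}\Big)$$
*calls to $c$, to $q$ and to the operator, respectively.*

*Proof.* The third function satisfies (3) with $\nu=1$ and $L=(1+\|A\|^2)/2$. Since $p\le3$, the result follows from Theorem 3.5. ∎

In infinite dimensions, the first two bounds are optimal for deterministic methods. This follows from Theorem 4.1 with $A=0$, $q=0$, and with $A=I$, $c=0$, respectively. The third bound is optimal in the following sense.

**Proposition 5.2.** *Let $H_1=H_2=\ell^2$, $x^0=y^0=0$, $\Lambda\ge1$ and $\eta\le D/16$. There are smooth convex functions $c,q$, known to the algorithm, with the following property. Any deterministic method that achieves (17) whenever $\|A\|\le\Lambda$ and a solution pair lies within distance $D$ needs at least $n=\lfloor\Lambda D/(16\eta)\rfloor$ operator calls in the worst case.*

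*Proof.* Put $\lambda=\Lambda/(2\sqrt n)$ and $a=D/\sqrt{2n}$. For orthonormal systems $(e_j)$ and $(d_j)$, let
$$Ax=\lambda\langle x,e_1\rangle d_1+\frac\Lambda2\sum_{j=2}^n\langle x,e_j-e_{j-1}\rangle d_j .$$
Fix $d_1$ in advance. Set $y^*=\lambda a\,d_1$, $c=0$ and $q(y)=\varepsilon_q\|y-y^*\|^2/\eta^2$. Then $\|A\|\le\Lambda$, and $x^*=a\sum_je_j$ satisfies $Ax^*=y^*$. Since $n\ge\Lambda/2$, we have $\|x^*\|^2+\|y^*\|^2\le D^2$.

At the $j$-th call, choose $e_j$ orthogonal to all arguments of $A$ so far. Likewise choose $d_{j+1}$ orthogonal to all arguments of $A^*$ so far. The answers then involve only vectors that have already been chosen.

If fewer than $n$ calls are made, we can complete both systems so that $e_n$ is also orthogonal to the output $x$. Telescoping and the Cauchy–Schwarz inequality give
$$a\le\|Ax-y^*\|\Big(\frac1{\lambda^2}+\frac{4(n-1)}{\Lambda^2}\Big)^{1/2}.$$
Thus $\|Ax-y^*\|\ge\Lambda D/(4n)\ge4\eta$. But (17) implies $\|Ax-y^*\|\le2\eta$. ∎

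**Remark 3.** (i) Consider a consistent instance of the compressed sensing model of [8], with $c(x)=\|x\|_1-\tau$ on $\mathbb R^d$. The method uses $O(1+dD^2/\varepsilon_c^2)$ sign vectors. Its bound on the number of matrix products does not depend on $\varepsilon_c$.

(ii) Algorithm 2 can also be applied in $H_1$ to $c$ and $q\circ A$, with $u^0=0$. Under the assumptions of [8], Corollary 3.7 then gives strong convergence to the minimum-norm solution of (1).

### 5.2. Minimization of sums

With noisy data the optimal residual is unknown, as in the penalized LASSO problem. Remark 2 allows us to treat this case. It yields a sliding method for any number of terms of unknown smoothness.

**Corollary 5.3.** *Let $h=\sum_{i=1}^mh_i$, with each $h_i$ convex and continuous. Suppose that $h$ has a minimizer $x^*$ within a known distance $\rho$ of $x^0$, and that each $h_i$ satisfies (3) on the ball of radius $2\rho$ about $x^0$. Put $\Delta=\rho\sum_i\|h_i'(x^0)\|$. Without knowing any $L_i$ or $\nu_i$, one can find $x$ with $h(x)\le h(x^*)+\varepsilon$ using*
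$$O\Big(\Big(\frac{mL_i\rho^{1+\nu_i}}{\varepsilon}\Big)^{\frac2{1+3\nu_i}}+m\log^3(m+1)\,\log\Big(2+\frac\Delta\varepsilon\Big)\Big)$$
*calls to each $h_i$.*

*Proof.* Subtract constants so that $h_i(x^0)=0$. Then $h_i(x^*)\ge-\rho\|h_i'(x^0)\|$ and $h(x^*)\le0$. Hence $|h_i(x^*)|\le\Delta$ and $h(x^*)\in[-\Delta,0]$. We may assume $\Delta>\varepsilon$.

Give $H\times\mathbb R^m$ the squared norm $\|x\|^2+\rho^2|s|^2/(m\Delta^2)$. The point $(x^*,(h_i(x^*))_i)$ lies within $2\rho$ of $(x^0,0)$.

We maintain an interval $[l,l+\gamma]$ containing $h(x^*)$, and a point whose value is at most $l+\gamma$. Initially $l=-\Delta$ and $\gamma=\Delta$. Apply Remark 2, with $R=2\rho$ and all tolerances equal to $\gamma/(4m+4)$, to the system
$$h_i(x)-s_i\le0\quad(i=1,\dots,m),\qquad\sum_is_i-l-\gamma/2\le0.$$
Either we learn that $h(x^*)>l+\gamma/2$, or we obtain $x$ with $h(x)\le l+3\gamma/4$. In both cases the interval shrinks to at most $3/4$ of its length.

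Repeat until $\gamma\le\varepsilon$. There are $O(\log(2+\Delta/\varepsilon))$ runs, and $p\le m$ in each. The terms $N_i$ in (15) grow geometrically from run to run, so summing (15) gives the result. ∎

## Conclusions

Under Assumption A, each constraint of a convex feasibility problem can be handled at the oracle cost it would have alone. Not knowing which constraints are hard adds a term of order $p$, and for deterministic methods in infinite dimensions this term cannot be avoided. For the SFP it is bounded, so inertia, half-space relaxation and self-adaptivity can be combined with no loss in the order of the three oracle counts.

Our bounds count oracle calls, not the arithmetic of the quadratic programs, and we report no numerical experiments. It remains open whether the factor $\log^3(p+2)$ can be removed when $R$ and $p$ are unknown.

## References

[1] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, 18 (2002), 441–453.

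[2] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, *Conference on Learning Theory*, 2021.

[3] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, 8 (1994), 221–239.

[4] Y. Chen, G. Lan, Y. Ouyang and W. Zhang, Fast bundle-level methods for unconstrained and ball-constrained convex optimization, *Comput. Optim. Appl.*, 73 (2019), 159–199.

[5] P. L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, *SIAM J. Control Optim.*, 38 (2000), 538–565.

[6] Y. Dang, J. Sun and H. K. Xu, Inertial accelerated algorithms for solving a split feasibility problem, *J. Ind. Manag. Optim.*, 13 (2017), 1383–1394.

[7] Q. Deng, G. Lan and Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.

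[8] A. Gibali, D. T. Mai and N. T. Vinh, A new relaxed CQ algorithm for solving split feasibility problems in Hilbert spaces and its applications, *J. Ind. Manag. Optim.*, 15 (2019), 963–984.

[9] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, 31 (2015), 1–14.

[10] A. Ivanova et al., Oracle complexity separation in convex optimization, *J. Optim. Theory Appl.*, 193 (2022), 462–490.

[11] L. Jiang, K. Tang and Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878.

[12] D. Kovalev and E. Borodich, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms, preprint, 2024.

[13] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.*, 149 (2015), 1–45.

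[14] G. Lan, Gradient sliding for composite optimization, *Math. Program.*, 159 (2016), 201–235.

[15] G. Lan and Y. Ouyang, Accelerated gradient sliding for structured convex optimization, *Comput. Optim. Appl.*, 82 (2022), 361–394.

[16] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems*, 28 (2012), 085004.

[17] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, 8 (1992), 153–175.

[18] Yu. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.*, 152 (2015), 381–404.

[19] Y. Wu, Y. Ouyang, Z. Zhang and Q. Luo, Universal and parameter-free gradient sliding for composite optimization, preprint, 2026.

[20] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Problems*, 20 (2004), 1261–1266.

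[21] Z. Zhang and G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, preprint, 2022.
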